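# How Many Posterior Draws Does Hyperparameter Selection for Latent Dirichlet Allocation Require?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xia and Doss (2020) compute the empirical Bayes hyperparameter of Latent Dirichlet Allocation (LDA) by giving it a prior, estimating its posterior density from a simulation, and maximizing. The prior is only a computational device. We ask how many draws are needed when there are many topics, and whether a well-chosen prior can reduce that number. In the large-corpus limit we find sharp thresholds, which are exponential in the number of topics even for exact independent draws. For Rao-Blackwellization with a diffuse prior, the exponent is the mutual information between the hyperparameter and the latent variables. Below this threshold, the estimate loses log marginal likelihood of the same order as a single posterior draw does. No prior that concentrates sampling near the answer lowers the threshold, and sampling at the answer itself raises it. We also find the exact exponent for Chen's importance-weighted estimator, and prove a lower bound for finite corpora and dependent draws.

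*Key words and phrases:* Empirical Bayes inference, fraction of missing information, importance sampling, phase transition, Rao-Blackwellization.

# 1 Introduction

Latent Dirichlet Allocation (Blei et al. 2003) describes $D$ documents through $T$ topics, each a distribution on a vocabulary of $V$ words. Given hyperparameters $\alpha=(\alpha_1,\ldots,\alpha_T)$ and $\eta$, a corpus arises from the following independent draws.

1. The topics are $\beta_t\sim\mathrm{Dir}_V(\eta,\ldots,\eta)$.
2. Document $d$ receives proportions $\theta_d\sim\mathrm{Dir}_T(\alpha)$.
3. Its $i$th word receives a label $z_{di}$ from $\theta_d$, and is drawn from the topic with that label.

The empirical Bayes estimate maximizes the marginal likelihood $m$ of the words, which has to be approximated.

Three Monte Carlo approaches estimate the whole function $m$ from one run. The first samples the latent variables at a fixed hyperparameter and reweights them (Geyer 1994). The second uses a finite grid of hyperparameters (George and Doss 2018). The third puts a continuous prior on the hyperparameter and estimates its posterior density, by Rao-Blackwellization or by the method of Chen (1994). Xia and Doss (2020) developed the third approach to accommodate an unrestricted vector $\alpha$. They prove a central limit theorem for its maximizer, identify good mixing as its main requirement, and observe that the prior is the user's to choose.

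Their limit theorem holds the model fixed, so it does not say how the necessary run length grows with $T$. Here we determine that growth, with mixing removed as an obstacle. We show that $e^{\mathcal I+o(T)}$ draws are necessary and sufficient for Rao-Blackwellization, where $\mathcal I$ is half the log ratio of the determinants of the complete and observed information. The lower bound covers all three approaches. Thus a diffuse prior is optimal in exponential order, and its cost is nevertheless exponential in $T$.

The closest earlier results concern integrals and densities. Chatterjee and Diaconis (2018) give the sample size for importance sampling of one integral, and Bengtsson et al. (2008) study weight collapse in high dimension. Ben Arous et al. (2005) and Biroli and Mézard (2024) describe transitions for sums of random exponentials and for kernel density estimates at a point. The number $e^{\mathcal I}$ appears in the soft-covering lemma of Wyner (1975), which concerns approximation of a mixture distribution. These results do not locate a maximizer. A poor density estimate can have an accurate mode, and an estimate that is accurate at the true mode can peak elsewhere. Our main new step shows that, whatever the prior, either a few draws dominate the estimated surface or one draw creates a spike above the true maximum.

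Section 2 defines the estimates and gives their limits. Section 3 states the thresholds. Section 4 verifies the assumptions for a family of LDA models and treats finite corpora. Section 5 discusses scope, and the Appendix contains the proofs.

# 2 Estimates of the Marginal Likelihood and Their Large-Corpus Limits

We first put the estimates in a common notation, and then let $D\to\infty$. Until Section 4.2, $\eta$ is fixed, the topics are unknown and integrated out, and all documents have length $\ell$. Write $s=\sum_t\alpha_t$, and let $\hat\alpha$ maximize $m$ over a set $\mathcal H$.

## 2.1 Rao-Blackwellization and the Method of Chen

Let $Y$ denote the latent variables, with density $p_\alpha(Y)$. We allow $Y=z$, $Y=(z,\theta)$, and the augmentation $Y=(z,I,Q)$ of Xia and Doss. In the last of these, $Q_d\sim\mathrm{Beta}(s,\ell)$, and $I_{dt}$ is a sum of independent Bernoulli variables with means $\alpha_t/(\alpha_t+j)$, $0\le j<n_{dt}$. Here $n_{dt}$ counts the labels equal to $t$ in document $d$. As a function of $\alpha$,

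$$p_\alpha(z,I,Q)\propto\prod_{t}\alpha_t^{I_t}e^{-L\alpha_t},\qquad I_t=\sum_d I_{dt},\quad L=-\sum_d\log Q_d. \tag{2.1}$$

Give $\alpha$ a prior $G$, and take independent posterior draws $(\alpha^{(i)},Y_i)$, $i\le n$. Up to a constant factor, the Rao-Blackwellized estimate of $m$ is

$$\widehat m(\alpha)=\frac1n\sum_{i=1}^n\frac{p_\alpha(Y_i)}{\int p_{\alpha'}(Y_i)\,G(d\alpha')}. \tag{2.2}$$

A point mass, a finitely supported prior, and a continuous prior give the three approaches of Section 1. For $Y=z$ and a fixed positive continuous prior density $g$, Chen's estimate is

$$\widehat m(\alpha)=\frac1n\sum_{i=1}^n\frac{\omega(\alpha^{(i)})\,p_\alpha(Y_i)}{g(\alpha^{(i)})\,p_{\alpha^{(i)}}(Y_i)}. \tag{2.3}$$

Following Xia and Doss, $\omega$ is the product of gamma densities that matches the posterior means and variances of the $\alpha_t$.

Let $\tilde\alpha$ be any global maximizer of $\widehat m$ on $\mathcal H$. We measure its error by

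$$\Delta=\log m(\hat\alpha)-\log m(\tilde\alpha).$$

## 2.2 The Limit Experiment

We use two regularity conditions.

**A1** The documents are iid from the model with parameters $(\alpha^0,\beta^0)$, and $\beta^0$ has positive entries. The set $\mathcal H\subset(0,\infty)^T$ is a compact box with $\alpha^0$ in its interior.

**A2** No other $(\alpha,\beta)$ with $\alpha\in\mathcal H$ gives the same distribution of a document, and the Fisher information at $(\alpha^0,\beta^0)$ is nonsingular.

Let $J_o$ be the efficient information for $\alpha$ in the words of one document, with $\beta$ a nuisance parameter. Let $J_c$ be the information in its latent variables. Define

$$u=\sqrt D\,J_o^{1/2}(\alpha-\hat\alpha),\qquad F=\mathrm{Id}-J_o^{1/2}J_c^{-1}J_o^{1/2},$$

$$\mathcal I=-\tfrac12\log\det(\mathrm{Id}-F)=\tfrac12\log\frac{\det J_c}{\det J_o}.$$

The eigenvalues $F_j$ of $F$ are the fractions of missing information.

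The prior in (2.2) may depend on the corpus. We call a sequence of priors *local* if the posterior law of $u$ converges weakly to some probability measure $\pi$. A fixed positive continuous density gives $\pi=\mathcal N(0,\mathrm{Id})$, and the point mass at $\hat\alpha$ gives $\pi=\delta_0$. Every sequence that keeps the draws within $O_P(D^{-1/2})$ of $\hat\alpha$ has a local subsequence.

In the limit, a draw is a pair $(U,M)$ with

$$U\sim\pi,\qquad M\mid U\sim\mathcal N\big(FU,\,F(\mathrm{Id}-F)\big). \tag{2.4}$$

Let $q$ be the density of $M$, let $q_0$ be the $\mathcal N(0,F)$ density, and put $K(x)=\exp\{-\frac12x^\top(\mathrm{Id}-F)^{-1}x\}$. The *height* of a draw is

$$\xi=e^{\mathcal I}\frac{q_0(M)}{q(M)}\ \text{ for (2.2)},\qquad \xi=\frac{\exp(-\frac12U^\top\Omega^{-1}U)}{(\det\Omega)^{1/2}K(U-M)}\ \text{ for (2.3)}, \tag{2.5}$$

where $\Omega=J_o^{1/2}\operatorname{diag}(J_o^{-1})J_o^{1/2}$. For $n$ independent draws, set

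$$\hat f(u)=\frac1n\sum_{i=1}^n\xi_iK(u-M_i).$$

**Proposition 1** *Assume A1, A2 and $F\succ0$, and fix $T$ and $n$. For almost every sequence of documents, the following hold as $D\to\infty$.*

1. *$m(\alpha)/m(\hat\alpha)-e^{-|u|^2/2}\to0$ uniformly on $\mathcal H$.*
2. *Consider (2.2) with local priors, or (2.3), as a function of $u$ extended by zero outside $\mathcal H$. After multiplication by a normalizing constant, it converges in law to $\hat f$ in the supremum norm.*

# 3 Sharp Thresholds for the Number of Draws

Now take a sequence of models indexed by $T$, with $n=n_T$. The values of $V$ and $\ell$ may also change with $T$.

**A3** For some $c\in(0,1/2)$ independent of $T$, every $F_j$ lies in $[c,1-c]$. For Chen's estimate, the eigenvalues of $\Omega$ also lie in $[c,1/c]$.

We say that an estimate *succeeds* if

$$\lim_{T\to\infty}\limsup_{D\to\infty}P(\Delta>\epsilon)=0\quad\text{for every }\epsilon>0,$$

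and that it *fails* if

$$\lim_{T\to\infty}\limsup_{D\to\infty}P(\Delta<\epsilon T)=0\quad\text{for some }\epsilon>0.$$

The probabilities refer to the simulation. For comparison, a single posterior draw of $\alpha$ under a diffuse prior has loss $\chi^2_T/2$ in the limit.

## 3.1 Rao-Blackwellization and the Choice of Prior

**Theorem 1** *Assume A1–A3, and let $\delta>0$.*

1. *If $n\ge e^{\mathcal I+\delta T}$, then (2.2) succeeds with any fixed positive continuous prior density.*
2. *If $n\le e^{\mathcal I-\delta T}$, then (2.2) fails for every choice of local priors, including priors constructed from $\hat\alpha$.*

Pointwise variance does not reveal this threshold. With a diffuse prior, a Gaussian integral gives

$$E\{\xi K(M)\}^2=\prod_j(1-F_j^2)^{-1/2}=e^{\mathcal I}\prod_j(1+F_j)^{-1/2}.$$

So there is an exponentially wide range of $n$ in which the posterior density is accurately estimated at $\hat\alpha$, while the maximizer of the estimate fails.

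## 3.2 The Method of Chen, and Sampling at the Maximizer

Let $\Lambda(\tau)=\log E\xi^\tau$, and define

$$\gamma=\min_{\tau>1}\frac{\Lambda(\tau)}{\tau-1}.$$

Where it is finite, $\Lambda$ is given by Gaussian integration. For Chen's estimate,

$$\Lambda(\tau)=-\tfrac\tau2\log\det\Omega-\tfrac12\log\det\big\{(1-\tau)\mathrm{Id}+\tau\Omega^{-1}(\mathrm{Id}-\tau F)\big\}.$$

For (2.2) with the point mass at $\hat\alpha$, it is $\Lambda(\tau)=-\frac12\log\det(\mathrm{Id}-\tau F)$.

**Theorem 2** *Assume A1–A3, and let $\delta>0$. Each of these two estimates succeeds if $n\ge e^{\gamma+\delta T}$ and fails if $n\le e^{\gamma-\delta T}$. In both cases $\gamma\ge\mathcal I+c'T$, where $c'>0$ depends only on $c$. For Chen's estimate with $\Omega=\mathrm{Id}$, we have $\gamma\ge4\mathcal I$.*

Table 1 shows the size of the differences.

| Estimate | Threshold, up to a factor $e^{o(T)}$ |
|---|---|
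| Rao-Blackwellization, diffuse prior | $1.41^T$ |
| Sampling at $\hat\alpha$ | $3.8^T$ |
| Chen, with $\Omega=\mathrm{Id}$ | $21^T$ |

Table 1: Thresholds when $F=\mathrm{Id}/2$, with bases rounded.

This comparison holds $F$ fixed. In Xia and Doss's implementation, Chen's estimate uses $z$, whereas Rao-Blackwellization uses $(z,I,Q)$ and therefore has more missing information.

# 4 The Cost of Hyperparameter Selection in the LDA Model

We first show that A1–A3 hold for a family of LDA models with unknown topics. We then give a bound that needs neither a large corpus nor independent draws.

## 4.1 Verification of the Regularity Conditions

Let $\Psi$ be the digamma function. The score of (2.1) has mean zero, and $E(-\log Q_d)=\Psi(s+\ell)-\Psi(s)$. Hence, for $Y=(z,I,Q)$ and at the true parameter,

$$J_c=\{\Psi(s+\ell)-\Psi(s)\}\operatorname{diag}(1/\alpha_t). \tag{4.1}$$

The words carry no more information than $\theta_d$, so $J_o\preceq\operatorname{diag}(\Psi'(\alpha_t))$. Whatever the topics are, it follows that

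$$e^{\mathcal I}\ge\prod_t\left\{\frac{\log(1+\ell/s)}{\alpha_t\Psi'(\alpha_t)}\right\}^{1/2}.$$

**Proposition 2** *Assume A1, and suppose that no nonidentity permutation of coordinates carries $\alpha^0$ into $\mathcal H$.*

1. *If $T\ge3$, $\ell\ge3$ and the topics are linearly independent, then A2 holds.*
2. *Let $V=\ell=T$, $\alpha^0\in[1,2]^T$ and $\beta^0=\kappa\,\mathrm{Id}+(1-\kappa)\mathbf 1\mathbf 1^\top/T$. For a sufficiently small fixed $\kappa>0$ and all large $T$, A3 holds for all three choices of $Y$.*

The restriction on $\mathcal H$ serves to align the topic labels.

## 4.2 A Lower Bound for Finite Corpora and Dependent Draws

Take any corpus and any sampling scheme for $(z,\alpha,\eta)$. At iteration $i$, draw the augmentation variables from their conditional law given the current state. Form Xia and Doss's Rao-Blackwellized estimate with gamma priors, and maximize it over $[0,\infty)^{T+1}$. Each of its terms is (2.1) times a factor free of $\alpha$.

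Let $\mu_t$ and $\sigma_t^2$ be the conditional mean and variance of $I_t$. Fix $b\in(0,1]$ and an integer $S$. Let $\mathcal E$ be the event that, at every iteration, at least $S$ topics satisfy $\sigma_t^2\ge\max(9,b\mu_t)$. This event can be checked from the output.

**Theorem 3** *If $\log n\le bS/4096$, then for every fixed vector $\alpha^*$,*

$$P\Big(\mathcal E,\ \ \big(\max_{i\le n}L^{(i)}\big)\sum_t\big(\sqrt{\tilde\alpha_t}-\sqrt{\alpha_t^*}\big)^2<\frac{bS}{4096}\Big)\le ne^{-S/8}.$$

In a large corpus, $L^{(i)}/D$ is close to $\Psi(s+\ell)-\Psi(s)$. The error in the theorem is then locally a quarter of the squared distance in the metric $DJ_c$. We have not optimized the constants.

# 5 Discussion

The exponential cost comes from maximizing an average of narrow peaks. The draws themselves contain enough information. Under a diffuse prior their mean has limiting loss $\chi_T^2/(2n)$, which vanishes as soon as $n/T\to\infty$, although for a fixed corpus this mean need not converge to $\hat\alpha$. Nothing here conflicts with the central limit theorem of Xia and Doss, in which $n\to\infty$ for a fixed model.

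Theorems 1 and 2 take $D\to\infty$ before $T\to\infty$, and we do not determine how large $D$ must be for the exact exponents to apply. They concern global maximizers and priors chosen before the run. Local searches and adaptive schemes, such as Monte Carlo EM, are not covered.

# Appendix: Proofs

## A.1 Proof of Proposition 1

Begin with the uniform prior, and write $\nu(u)$ and $\nu(u\mid Y)$ for the posterior densities of $u$. A document takes finitely many values. Thus the average log likelihood of $(\alpha,\beta)$ converges almost surely, with two derivatives, near the truth. By A2 and compactness, it eventually stays below its maximum by a fixed amount outside any neighborhood of the truth. Laplace's method, with $\beta$ integrated out, shows that $\nu$ converges to the standard normal density uniformly, in $L^1$, and with its first two moments. This proves part 1.

Given $(\alpha,\beta)$ and the words, the latent variables of different documents are independent. Apart from a term free of $\alpha$, $\log p_\alpha(Y)$ is linear in a sum of finite-dimensional document statistics with bounded second moments. By posterior concentration and Chebyshev's inequality, their average converges in probability to its mean under the truth. The limiting complete-data log likelihood has its unique maximum at $\alpha^0$, with Hessian $-J_c$.

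A second application of Laplace's method shows that $\nu(\cdot\mid Y)$ is within $o_P(1)$ of the $\mathcal N(M_D,\mathrm{Id}-F)$ density, uniformly and in $L^1$, where $M_D$ is its mode. Hence $u-M_D$ is asymptotically normal and independent of $M_D$. Dividing characteristic functions gives $M_D\to\mathcal N(0,F)$ in law. This is (2.4) with $\pi=\mathcal N(0,\mathrm{Id})$.

Replacing the uniform prior by $g$ changes the posterior by $o(1)$ in total variation. The rescaled density $\omega$ converges locally uniformly to the $\mathcal N(0,\Omega)$ density. Part 2 follows for (2.3).

For (2.2), let $\pi_D$ be the posterior law of $u$ under the chosen prior. The density of $Y$ relative to its law under the uniform prior is

$$R_D(Y)=\int\frac{\nu(u\mid Y)}{\nu(u)}\,\pi_D(du),$$

and (2.2) is proportional to $\sum_i\nu(u\mid Y_i)/R_D(Y_i)$. Under the uniform prior, the contribution of $|u|>r$ to $R_D$ has mean $\pi_D(|u|>r)$, which is uniformly small for large $r$. Uniform convergence on balls therefore gives $(M_D,R_D)\to(M,q(M)/q_0(M))$ in law, with $M\sim q_0$. The limiting ratio is positive and has mean one, so Le Cam's third lemma completes the proof. ∎

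The function $\hat f$ is continuous and vanishes at infinity. To prove success it therefore suffices to show that all its maximizers $\tilde u$ satisfy $|\tilde u|=o_P(1)$. To prove failure it suffices to show that they all satisfy $|\tilde u|>\epsilon\sqrt T$ with probability tending to one.

## A.2 Three Lemmas on the Limit Experiment

Assume A3, so that $\mathcal I$ is of order $T$. Constants below do not depend on $T$ or $\pi$. Write $\xi^*=\max_i\xi_i$. By (2.5),

$$dP_0=e^{-\mathcal I}\xi\,dP \tag{A.1}$$

is a probability measure under which $M\sim\mathcal N(0,F)$. For Chen's estimate, $U$ is $\mathcal N(0,\Omega)$ and independent of $M$ under $P_0$. In all cases, $E\hat f(u)=f(u):=e^{-|u|^2/2}$.

**Lemma 1** *For $r,B>0$:*

1. *$P(\text{some maximizer has }|\tilde u|\le r,\ \xi^*\ge B)\le(n/B)\exp(r\sqrt{T/c})$.*
2. *Every maximizer satisfies $\min_i|\tilde u-M_i|^2\le2\log(\sum_i\xi_i/\xi^*)$.*
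3. *$P(|M|\le r\sqrt T)\le(\sqrt e\,r/c)^T$.*

*Proof.* For $a>0$, completing the square gives

$$\sup_{|u|\le r}K(u-M)\le e^{r^2/(2a)}\exp\big[-\tfrac12M^\top\{(1+a)\mathrm{Id}-F\}^{-1}M\big].$$

By (A.1),

$$E\sup_{|u|\le r}\hat f(u)\le e^{r^2/(2a)}\prod_j\Big\{1+\frac{aF_j}{(1+a)(1-F_j)}\Big\}^{1/2}\le\exp\Big(\frac{r^2}{2a}+\frac{aT}{2c}\Big).$$

Take $a=r\sqrt{c/T}$. Since $\hat f(\tilde u)\ge\xi^*/n$, Markov's inequality gives part 1. The same lower bound implies $\max_iK(\tilde u-M_i)\ge\xi^*/\sum_i\xi_i$, which gives part 2. For part 3, the density $q$ is at most $(2\pi c^2)^{-T/2}$, and the ball has volume at most $(2\pi er^2)^{T/2}$. ∎

**Lemma 2** *If $n\to\infty$ and $B=B_T$ satisfies $BT(\log n)/n\to0$ and $E[\xi;\xi>B]\to0$, then the estimate succeeds.*

*Proof.* The sets $\{\xi K(u-M)>a\}$ are half-spaces in the $(T+1)$-dimensional variable $(\log\{\xi K(M)\},M)$. Let $P_n$ be the empirical measure. The relative Vapnik–Chervonenkis inequalities (Boucheron et al. 2005, Theorem 5.1) imply that, with probability at least $1-2/n$, every such set $A$ satisfies

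$$|P_n(A)-P(A)|\le2\sqrt{\zeta P(A)}+4\zeta,\qquad\zeta=CT(\log n)/n.$$

Integrate over $0<a<B$, and use the Cauchy–Schwarz inequality and $f\le1$. Bounding the contribution of $a\ge B$ directly gives

$$\sup_u|\hat f(u)-f(u)|\le2\sqrt{B\zeta}+4B\zeta+(P_n+P)(\xi1_{\xi>B})=o_P(1).$$

Hence $f(\tilde u)\to1$ in probability. ∎

The next lemma is the main step. It shows that if the largest height is not very large, then it is at least a polynomial fraction of the sum of all the heights.

**Lemma 3** *Suppose that, under $P_0$, $\log\xi$ is a smooth function of a standard normal vector $Z$ of dimension at most $2T$, with*

$$|\nabla\log\xi|^2\le C(|Z|^2+\log^+\xi). \tag{A.2}$$

*Suppose also that $B_0\le e^{CT}$, $P_0(\xi<B_0)\le1/2$, and $n\le B_0e^{-\delta T}$. Then there is $\epsilon>0$ such that, for every fixed $A>0$,*

$$P\big(\text{some maximizer has }|\tilde u|\le\epsilon\sqrt T,\ \xi^*\ge e^{-AT}\big)\to0.$$

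*Proof.* Fix $B\in[e^{-AT},B_0/e]$, and put $h=\min\{1,\log^+(eB/\xi)\}$. Since $P_0(h>0)\le1/2$, we have $(E_0h)^2\le E_0h^2/2$. The Gaussian Poincaré inequality, $\operatorname{Var}_0h\le E_0|\nabla h|^2$, then gives

$$P_0(\xi\le B)\le E_0h^2\le C E_0\big[T+|Z|^2;\ B<\xi<eB\big].$$

Split the last expectation at $|Z|^2=A'T$. For a large enough constant $A'$, the outer part contributes at most $Be^{-\mathcal I}/n$. By (A.1), $P_0(B<\xi<eB)\le e^{1-\mathcal I}Bx$, where $x=P(\xi>B)$. Multiplying by $ne^{\mathcal I}$, we obtain

$$nE[\xi;\xi\le B]\le CTB\,nx+B.$$

Independence and the inequality $nx(1-x)^{n-1}\le1$ now yield

$$E\Big[\sum_i\xi_i;\ \xi^*\le B\Big]=nE[\xi;\xi\le B](1-x)^{n-1}\le CTB.$$

Thus $P(\xi^*\le B,\ \sum_i\xi_i>T^3B)\le C/T^2$.

Apply this to the $O(T)$ values $B=B_0e^{-k}\ge e^{-AT}$, $k\ge1$. Outside an event of probability $O(1/T)$,

$$e^{-AT}\le\xi^*\le B_0/e\quad\Longrightarrow\quad\sum_i\xi_i\le eT^3\xi^*.$$

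In this case Lemma 1(2) places every maximizer within $O(\sqrt{\log T})$ of some $M_i$. Since $n\le e^{CT}$, Lemma 1(3) shows that for small $\epsilon$, all the $|M_i|$ exceed $2\epsilon\sqrt T$ with probability tending to one.

In the remaining case, $\xi^*>B_0/e$. Lemma 1(1) bounds the probability in question by $\exp(1-\delta T+\epsilon T/\sqrt c)$, which tends to zero for small $\epsilon$. ∎

## A.3 Proof of Theorem 1

For a fixed positive continuous prior density, $q=q_0$ and $\xi=e^{\mathcal I}$. Lemma 2 with $B=e^{\mathcal I}$ proves part 1.

For part 2, let $\pi$ be arbitrary. Put $Z=F^{-1/2}M$, $y=(\mathrm{Id}-F)^{-1/2}Z$, and $v(u)=F^{1/2}(\mathrm{Id}-F)^{-1/2}u$. Then

$$\xi=\frac{e^{-|Z|^2/2}}{\bar q(y)},\qquad\bar q(y)=\int e^{-|y-v(u)|^2/2}\,\pi(du)\le1. \tag{A.3}$$

We use a standard bound for the score of a Gaussian mixture (see Jiang and Zhang 2009). Since $\nabla\log\bar q(y)=E[v(U)-y\mid y]$, Jensen's inequality gives

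$$\exp\big(\tfrac12|\nabla\log\bar q(y)|^2\big)\le E\big[e^{|v(U)-y|^2/2}\mid y\big]=1/\bar q(y).$$

So $|\nabla\log\bar q|^2\le|Z|^2+2\log\xi$, which implies (A.2) uniformly in $\pi$. By (A.1), $B_0=e^{\mathcal I}/2$ satisfies $P_0(\xi<B_0)\le1/2$. Lemma 3 therefore applies, with $\delta/2$ in place of $\delta$.

It remains to consider $\xi^*<e^{-AT}$. By (A.3), every draw then has $|Z_i|^2\ge2AT$, and hence $|M_i|^2\ge2cAT$. Lemma 1(2) gives $|\tilde u|\ge\sqrt{2cAT}-\sqrt{2\log n}$. This exceeds $\sqrt T$ when $A$ is large. ∎

## A.4 Proof of Theorem 2

Under both $P$ and $P_0$, the variable $W=\log\xi$ is a constant of size $O(T)$ plus a quadratic form of bounded operator norm in at most $2T$ standard normals. Also,

$$\Lambda(1+a)=\mathcal I+\log E_0e^{aW}.$$

Taking a small constant $a>0$ shows that $\gamma\le CT$.

In both cases $\Lambda(\tau)=\infty$ for $\tau\ge1/\max_jF_j$. For Chen's estimate, this is seen by conditioning on $U$. Moreover, $\Lambda$ diverges at the right endpoint of its domain, and $\Lambda(1)>0$. So the minimum defining $\gamma$ is attained at some $\tau_*\in(1,1/c)$, and

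$$\Lambda'(\tau_*)=\gamma,\qquad\tau_*-1=\Lambda(\tau_*)/\gamma\ge\mathcal I/\gamma\ge1/C.$$

**Success.** For $B=e^{\gamma+\delta T/2}$,

$$E[\xi;\xi>B]\le e^{\Lambda(\tau_*)}B^{1-\tau_*}=e^{-(\tau_*-1)\delta T/2}\to0.$$

Lemma 2 applies.

**Failure when $\log n\le\Lambda'(1)-\mathcal I/2$.** Under $P_0$, $W$ has mean $\Lambda'(1)$ and variance $O(T)$. Lemma 3 thus applies with $\log B_0=\Lambda'(1)-C\sqrt T$. For large $A$, we also have $P(\xi_1<e^{-AT})\to0$. Together these give failure.

**Failure when $\Lambda'(1)-\mathcal I/2<\log n\le\gamma-\delta T$.** Put $H(\tau)=\tau\Lambda'(\tau)-\Lambda(\tau)$. On $[1,\tau_*]$, $H$ increases from $\Lambda'(1)-\mathcal I\ge0$ to $\gamma$. For a small constant $a>0$, choose $\tau$ in this interval with $H(\tau)=\log n-aT$.

The derivative of $\Lambda'$ with respect to $H$ is $1/\tau$. Thus $\Lambda'-H$ is a concave function of $H$, with endpoint values $\mathcal I$ and $0$. If $a$ is small enough, it follows that

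$$\Lambda'(\tau)-H(\tau)\ge\mathcal I\,\frac{\gamma-H(\tau)}{\gamma}\ge3aT. \tag{A.4}$$

Tilt $P$ by $e^{\tau W-\Lambda(\tau)}$. Under the tilted law, $W-\Lambda'(\tau)$ has the form $\sum_ja_j(X_j^2-1)$, with independent standard normal $X_j$. The negative $a_j$ are bounded, and $\Lambda'(\tau)\le CT$, so $\sum_j|a_j|\le CT$.

At most $C\sqrt T$ coefficients exceed $\sqrt T$ in absolute value. Requiring $|X_j^2-1|\le T^{-1/4}$ for all of these has probability at least $e^{-C\sqrt T\log T}$. The sum of the other terms is independent of this event and has variance $O(T^{3/2})$. Chebyshev's inequality, followed by undoing the tilt, gives

$$P\big(|W-\Lambda'(\tau)|\le CT^{3/4}\big)\ge e^{-H(\tau)-o(T)}=e^{aT-o(T)}/n.$$

By independence and (A.4), $\xi^*\ge ne^{aT}$ with probability tending to one. Lemma 1(1) gives failure.

**Comparison of exponents.** Convexity gives $\gamma\ge\Lambda'(1)=\mathcal I+\mathrm{KL}(P_0\|P)$. Conditioning on $U$ and discarding the difference in means, we find

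$$\mathrm{KL}(P_0\|P)\ge\frac12\sum_j\Big\{\frac{F_j}{1-F_j}+\log(1-F_j)\Big\}\ge c'T.$$

For Chen's estimate with $\Omega=\mathrm{Id}$, we have $\Lambda(\tau)=-\frac12\sum_j\log(1-\tau^2F_j)\ge\tau^2\mathcal I$ for $\tau\ge1$. Since $\tau^2/(\tau-1)\ge4$, this gives $\gamma\ge4\mathcal I$. ∎

## A.5 Proof of Proposition 2

For part 1 we use the moment method of Anandkumar et al. (2012). See Do et al. (2025) and Jiang (2026) for further identifiability results.

Three words determine the first three moments of $\phi=\beta^\top\theta_d$. Put $p_t=\alpha_t/s$. The second and third central moments of $\phi$ are those of $\sum_tp_t\delta_{\beta_t}$, multiplied by $1/(s+1)$ and $2/\{(s+1)(s+2)\}$ respectively. The covariance has rank $T-1$, so any parameter with the same moments has linearly independent topics.

After this discrete distribution is centered and whitened, its atoms have inner products $\delta_{tt'}/p_t-1$. Its third moment tensor therefore has squared norm $\sum_tp_t^{-1}-3T+2$, and the trace vector of that tensor has squared norm $\sum_tp_t^{-1}-T^2$. For the whitened $\phi$, the difference of these two squared norms is thus

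$$4(T-1)(T-2)(s+1)/(s+2)^2.$$

This determines $s$ smoothly. We then know $\sum_tp_t\beta_t^{\otimes2}$ and $\sum_tp_t\beta_t^{\otimes3}$. Whitening by the first and diagonalizing a generic contraction of the second recovers the pairs $(p_t,\beta_t)$ smoothly, up to order. This proves identifiability, and the smooth local inverse makes the information nonsingular.

For part 2, let $X_v$ count word $v$ in a document, and let $(x)_k$ denote a falling factorial. The statistics $T^k(X_v)_k/(T)_k$, $k=1,2,3$, are unbiased for $E(T\phi_v)^k$. By the multinomial and Dirichlet moment formulas, their covariances are $O(1)$ for the same word and $O(1/T)$ for different words. Their covariance matrix therefore has bounded norm. Since $\operatorname{Var}(T\phi_v)$ is bounded away from zero, the skewness of $\phi_v$ is a function of these means with bounded derivatives.

At $\beta^0$, $\phi_v$ is affine in $\theta_{dv}$. Perturbing $\beta$ adds a variable whose conditional mean given $\theta_{dv}$ is also affine, so the skewness has zero derivative in $\beta$. As a function of $\alpha$, it is the beta skewness

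$$\frac{2(s-2\alpha_v)\sqrt{s+1}}{(s+2)\sqrt{\alpha_v(s-\alpha_v)}}.$$

The Jacobian of these $T$ functions is $-\operatorname{diag}(\alpha_v^{-3/2})+O(1/T)$ in operator norm. The information inequality gives $J_o\succeq c_\kappa\mathrm{Id}$ for some $c_\kappa>0$. The same calculation applied to the labels gives $J_c\succeq c_1\mathrm{Id}$ for $Y=z$, with $c_1$ absolute, and hence for the two larger choices of $Y$. By (4.1) and $\Psi'(1)<2$, we also have $J_c\preceq2\,\mathrm{Id}$ in all three cases.

Finally, a document can be simulated from the labels of a document of $\mathrm{Binomial}(T,\kappa)$ length, by inserting uniform words at random positions. Applying (4.1) to that shorter document gives $J_o\preceq(\kappa T/s)\mathrm{Id}\preceq\kappa\,\mathrm{Id}$. Any $\kappa\le c_1/2$ now yields the required bounds on $F$ and $\Omega$. ∎

## A.6 Proof of Theorem 3

At the maximizer, the largest of the $n$ terms is at least $1/n$ times its own supremum. For $x,k\ge0$, we have $x-k-k\log(x/k)\ge(\sqrt x-\sqrt k)^2$, with the usual conventions at zero. By (2.1), some iteration $i$ therefore satisfies

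$$\sum_t\Big(\sqrt{L^{(i)}\tilde\alpha_t}-\sqrt{I_t^{(i)}}\Big)^2\le\log n\le bS/4096. \tag{A.5}$$

Now fix any iteration, and condition on its state and on $L$. The $I_t$ are independent sums of independent Bernoulli variables. Such a sum has no atom larger than $1/(2\sigma_t)$ (Baillon et al. 2016).

Suppose that $\sigma_t^2\ge\max(9,b\mu_t)$. At most $1+\sqrt2\sigma_t/4$ integers $k\le2\mu_t$ satisfy $|\sqrt k-\sqrt{L\alpha_t^*}|\le\sqrt b/16$. Also $P(I_t>2\mu_t)\le\sigma_t^2/\mu_t^2\le1/9$. Hence

$$P\Big(\big|\sqrt{I_t}-\sqrt{L\alpha_t^*}\big|\le\sqrt b/16\Big)\le\frac16+\frac{\sqrt2}8+\frac19<\frac12.$$

If there are $S$ such topics, Hoeffding's inequality shows that

$$\sum_t\big(\sqrt{I_t}-\sqrt{L\alpha_t^*}\big)^2\ge bS/1024,$$

except with probability at most $e^{-S/8}$. A union bound over the iterations, (A.5), and the triangle inequality complete the proof. ∎
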